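# Coordinated Path Following of Fixed-Wing UAVs Without Curvature Margin: Exact Conditions for Stability and Collision Avoidance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fixed-wing UAVs with speed in $[v_{\min},v_{\max}]$ and turn rate at most $\omega_{\max}$ can form an equally spaced platoon on a known path in two or three dimensions. The model is kinematic. The path has a Lipschitz tangent and a tubular neighborhood, and for open paths we assume $v_{\min}<v_{\max}$. We prove that the platoon can be stabilized if and only if the curvature never exceeds $\omega_{\max}/v_{\min}$, with equality allowed. Our distributed sampled-data law uses the path ahead, a common clock, and the arc distance to the preceding UAV. It converges globally in finite time, and its stability bound is independent of the fleet size. When the UAVs must stay in a corridor, it works from the largest possible set of initial states. We also settle when collisions can be avoided, given centralized planning and free airspace. If the platoon itself keeps a strict separation margin, it can be reached with such a margin exactly when the fleet has some way of keeping a margin forever.

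## I. Introduction

### A. Motivation

A fixed-wing UAV cannot turn with radius below $r=v_{\min}/\omega_{\max}$, and shortest routes contain arcs of exactly this radius [10]. Such arcs cause two difficulties for a fleet:

- A UAV on the arc has no turn rate left for correcting an outward error.
- The arc can be flown only at speed $v_{\min}$, so a UAV that stays on it cannot adjust its spacing.

Chen, Cong, Wang, Xu and Shen [1] avoid these difficulties by keeping a margin. Their main result [1, Theorem 8] gives asymptotic convergence on planar $\mathcal C^2$ paths with curvature below $\kappa_0$. It applies to certain initial states within distance $R_2$ of the path, where

$$R_2<1/\kappa_0-r. \tag{1}$$

This region vanishes as $\kappa_0\to1/r$. Their spacing proof needs a front UAV, so closed paths are only simulated. Collision avoidance outside their coordination set and the three-dimensional case are left open. This paper addresses all four points.

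### B. Related Work

The two-level architecture of [1] comes from Lan, Yan and Lin [2], and was extended to wind in [3]. Other approaches to coordination include time-critical path following [4], formation control with velocity constraints [5], and guiding vector fields [6]. At constant speed, spacing has been regulated by scaling circles and ellipses [7] and by weaving about straight lines [8]. For recent single-vehicle results under a curvature bound, see [9]. To our knowledge, none of these works guarantees stability on general paths that attain the bound.

Curvature-bounded paths of prescribed length are constructed in [11], and reachable sets are described in [12], [13]. Such results can synchronize arrivals. They do not by themselves give stability or corridor confinement, because a small change in arrival time may call for a large detour.

For collision avoidance, reachability analysis provides safety controllers for UAV platoons [14]. Feurgard et al. [15] plan collision-free formation changes centrally, by searching a finite family of Dubins paths. They note that the search may fail to find a solution.

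We borrow several ideas. The coordination set and the pre-neighbor come from [1], [2]. Losing time by weaving is a familiar device (see [8]), as is sampled feedback built from open-loop maneuvers [16]. Our spacing rule on closed paths is a form of min-consensus [17]. The appendices use Bishop's frame [18] and the averaging step from Myers' theorem [19]. Spreading a group out before rearranging it is standard for robots that can stop.

### C. Our Contributions

The main result is Theorem 6. It concerns paths with a tubular neighborhood in $\mathbb R^2$ or $\mathbb R^3$, with $v_{\min}<v_{\max}$ if the path is open.

- We replace (1) by the necessary and sufficient condition $\kappa_0\le\omega_{\max}/v_{\min}$. The curvature may be discontinuous, and closed paths are covered even at constant speed.
- We give a distributed law with global finite-time convergence. In any prescribed corridor, its region of attraction is the largest that any law can have.
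- We show that a small initial error $E_0$ stays of order at most $\sqrt{E_0}$, uniformly in the number $n$ of UAVs, and vanishes in time $O(n)$. In the plane, the exponent $1/2$ is optimal for laws with bounded settling time.
- We determine exactly the initial states from which the platoon can be formed with a separation margin. This part uses centralized planning and no corridor.

Unlike the memoryless law of [1], ours uses a sampling clock and looks ahead along the path, which is also assumed known in [1]. Our constants are very conservative.

### D. Paper Organization

Section II states the problem. Sections III and IV design the laws inside and outside the coordination set, and end with the main theorem. Section V treats two examples, and Section VI concludes. The appendices prove the two maneuver lemmas.

### E. Notation

We write $|\cdot|$ for the Euclidean norm or the length of an interval, and $\langle\cdot,\cdot\rangle$ for the inner product. Dots are time derivatives and primes are derivatives along a reference curve. Relations between derivatives hold almost everywhere. $\mathrm{Sat}(x,a,b)$ is the point of $[a,b]$ nearest to $x$.

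## II. The Coordinated Path Following Problem

### A. System Model and Problem Description

There are $n\ge2$ UAVs in $\mathbb R^d$, where $d\in\{2,3\}$. We choose units with $v_{\min}=\omega_{\max}=1$ and write $\bar v\ge1$ for the maximum speed. UAV $i$ has position $x_i$ and unit heading $h_i$, and obeys

$$\dot x_i=v_ih_i,\qquad 1\le v_i\le\bar v,\qquad |\dot h_i|\le1. \tag{2}$$

For $d=2$ this is the model of [1]. For $d=3$ there is no separate climb limit.

A *flight* is a locally Lipschitz solution $(x,h)$ of (2). Its translates, its reversal $(x(-t),-h(-t))$, and its dilations $(\lambda x(t/\lambda),h(t/\lambda))$ with $\lambda\ge1$ are also flights.

Let $L>0$ be the desired arc distance.

**Assumption 1.** Every UAV knows the path $\Gamma$. It has a unit-speed parametrization $\gamma:\mathbb R\to\mathbb R^d$ whose tangent $T=\gamma'$ is Lipschitz, with smallest Lipschitz constant $\kappa_0$. Moreover:

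i) Either $\Gamma$ is *open*, meaning that $\gamma$ is injective, or it is *closed*, meaning that $\gamma$ has period $nL$ and is injective modulo $nL$. In the open case, $\bar v>1$.

ii) For some $R_0>0$ with $\kappa_0R_0\le1$, each point $x$ at distance less than $R_0$ from $\Gamma$ has a unique closest point $\gamma(s(x))$, and $s(x)$ is continuous in $x$.

On a closed path, $s$ is defined modulo $nL$ and is lifted continuously along motions. We call $\Gamma$ *flyable* if $\kappa_0\le1$, which in the original units means $\kappa_0\le\omega_{\max}/v_{\min}$.

Let $\rho_i$ be the distance from $x_i$ to $\Gamma$. If $\rho_i<R_0$, put $s_i=s(x_i)$ and let $\psi_i\in[0,\pi]$ be the angle between $h_i$ and $T(s_i)$. The path following error is $\phi_i=(\rho_i,\psi_i)$, and we write $|\phi_i|=\rho_i+\psi_i$.

**Definition 1.** Order the UAVs with $\rho_i<R_0$ by their projections, cyclically if $\Gamma$ is closed, and break ties by label. The *pre-neighbor* of UAV $i$ is the next one ahead, and $\zeta_i$ is the arc distance to it. The front UAV on an open path has $\zeta_i=L$.

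The total error is

$$E=\max_i\big(|\phi_i|+|\zeta_i-L|\big),$$

with $E=\infty$ if some $\rho_i\ge R_0$.

**Problem 1.** Find a control law satisfying (2) such that

a) $E(t)\to0$ from every initial state;

b) for every $\epsilon>0$ there is $\epsilon'>0$ such that $E(0)<\epsilon'$ implies $E(t)<\epsilon$ for all $t\ge0$.

Requirement a) is the global form of the problem in [1]. Requirement b) excludes large detours in response to small errors.

We will need an estimate for projections. The function $\sigma\mapsto\langle\gamma(\sigma)-x,T(\sigma)\rangle$ vanishes at $s(x)$ and has derivative $1+\langle\gamma(\sigma)-x,T'(\sigma)\rangle$. Hence, along a Lipschitz motion with $\rho<R_0$, the projection is locally Lipschitz and

$$\dot s=\frac{\langle\dot x,T(s)\rangle}{1+c(t)},\qquad |c(t)|\le\kappa_0\rho. \tag{3}$$

**Lemma 1.** If $|x-\gamma(\sigma)|\le R_0/2$, then $|s(x)-\sigma|\le2|x-\gamma(\sigma)|$. If $\Gamma$ is also flyable, the state $(x,h)$ satisfies

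$$|s(x)-\sigma|+|\phi|\le8b,\qquad b=|x-\gamma(\sigma)|+|h-T(\sigma)|.$$

*Proof.* Apply (3) on the segment from $\gamma(\sigma)$ to $x$, where $|c|\le1/2$. This gives the first claim. For the second, $\rho\le b$ and $|h-T(s(x))|\le3b$, so $\psi\le5b$. ∎

### B. The Challenge from Tight Turns

The law of [1] can stall even before the curvature limit is reached.

**Remark 1.** We use the signed errors and the limits of [1], namely $v_{\min}=10$, $v_{\max}=25$ and $\omega_{\max}=0.2$. Take $1/\kappa_0=80$, $R_2=25$, and a clockwise circle of radius $81$, so that (1) holds. The design inequalities of [1] require

$$10\,\frac{80+R_1}{80-R_1}<v_m<0.2\,(80-R_1).$$

Thus the half-width $R_1$ of the coordination set is below $13$.

Near $(\rho,\psi)=(20,0)$, that law applies $\omega=-\omega_{\max}$, with $v=v_{\min}$ for $\psi\ge0$ and $v=v_{\max}$ for $\psi<0$. At this point $\dot\psi=-0.2+v/101$, which is negative in the first mode and positive in the second. The Filippov solution therefore stays at $(20,0)$. The stronger condition $\kappa_0\le\omega_{\max}/v_{\max}$, which [1] offers for parameter selection, excludes this example.

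When the turn rate is saturated, linear corrections can be insufficient for any law (Section V-A). We will use weaves whose first-order effect cancels and whose second-order effect can be steered.

## III. Coordinated Control Law in the Coordination Set

In this section, Assumption 1 holds and $\Gamma$ is flyable. The coordination set is $\mathcal S_1=\{\phi:|\phi|\le\delta\}$.

### A. Two Maneuvers and Parameter Selection

The first maneuver applies to every flight, however its inputs saturate. A UAV that accepts a small delay can shift its endpoint in any direction.

**Lemma 2 (Delay).** There are $\ell,C_0>0$ and $\tau_0\in(0,1]$, depending only on $\bar v$, with the following property. Let $(x^*,h^*)$ be a flight on $[0,\infty)$, let $0\le\tau\le\tau_0$, and let $|z|\le\tau/4$. Then some flight on $[0,\ell+\tau]$ joins $(x^*(0),h^*(0))$ to $(x^*(\ell)+z,h^*(\ell))$ and satisfies

$$|x(t)-x^*(t)|+|h(t)-h^*(t)|\le C_0\sqrt\tau .$$

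*Proof.* See Appendix A. ∎

On an open path, a UAV must also be able to catch up.

**Lemma 3 (Advance).** Let $\Gamma$ be open. There are $\ell,C_0,\tau_0>0$, depending only on $\bar v$ and $R_0$, with the following property. For every $\sigma$ and $0\le u\le\tau_0$, some flight on $[0,\ell-u]$ joins $(\gamma(\sigma),T(\sigma))$ to $(\gamma(\sigma+\ell),T(\sigma+\ell))$ and satisfies

$$|x(t)-\gamma(\sigma+t)|+|h(t)-T(\sigma+t)|\le C_0\sqrt u .$$

*Proof.* See Appendix B. ∎

Either lemma remains true for a larger $\ell$, since the UAV can follow the reference exactly at first. We therefore use the same constants in both.

Fix a corridor half-width $R\in(0,\infty]$. Put $\Delta=2\ell+1$ and $C_1=16(C_0+5)$, and choose $\delta>0$ with

$$4\delta\le\tau_0,\qquad 4C_1\sqrt{2\delta}\le\min\{1,L,R_0,R\}. \tag{4}$$

Since $C_1\ge80$, this implies $6\delta\le\min\{1,L\}/4$. None of these parameters depends on $n$.

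### B. Control Law in $\mathcal S_1$

The UAVs sample at the times $t_k=k\Delta$, and we call $[t_k,t_{k+1}]$ a round. Define

$$\chi(e)=\begin{cases}\mathrm{Sat}(e,-\delta,\delta),&\Gamma\text{ open},\\ \mathrm{Sat}(e,-\delta,0),&\Gamma\text{ closed}.\end{cases}$$

**Algorithm 1** (one round for a UAV with $\phi_i(t_k)\in\mathcal S_1$). Read $s=s_i(t_k)$ and set $u_i=\chi(\zeta_i(t_k)-L)$.

1. At unit speed and unit turn rate, turn the heading to $T(s)$ by the shortest rotation. Call the resulting position $\gamma(s)+w$.
2. Apply Lemma 2 to the translated path $\gamma(s+t)+w$, with $z=-w$ and $\tau=4|w|$.
3. If $u_i\le0$, apply Lemma 2 to the path with $z=0$ and $\tau=-u_i$. Otherwise apply Lemma 3 with $u=u_i$.
4. Follow $\Gamma$ at unit speed until $t_{k+1}$.

**Theorem 1 (One Round).** If $\phi_i(t_k)\in\mathcal S_1$, Algorithm 1 respects (2) and gives $\phi_i(t_{k+1})=0$. Moreover,

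$$s_i(t_{k+1})=s_i(t_k)+\Delta+u_i-\xi_i,\qquad 0\le\xi_i\le5|\phi_i(t_k)|. \tag{5}$$

Throughout the round, with $m_i=|\phi_i(t_k)|+|u_i|\le2\delta$,

$$|\phi_i(t)|+|s_i(t)-s_i(t_k)-(t-t_k)|\le C_1\sqrt{m_i}. \tag{6}$$

*Proof.* Step 1 takes time $\psi_i$, so $|w|\le|\phi_i(t_k)|$. By (4), the lemmas apply. Put $\xi_i=\psi_i+4|w|$. Steps 1–3 take time $2\ell+\xi_i-u_i\le2\ell+6\delta\le\Delta$ and end at $(\gamma(s+2\ell),T(s+2\ell))$. This gives $\phi_i(t_{k+1})=0$ and (5).

Let $b$ be as in Lemma 1, with $\sigma=s+t-t_k$. Changing $\sigma$ by $c$ changes $b$ by at most $2|c|$. During the four steps, $b$ is therefore bounded respectively by

$$4m_i,\qquad 2C_0\sqrt{m_i}+3m_i,\qquad C_0\sqrt{m_i}+10m_i,\qquad 10m_i .$$

Each bound is at most $C_1\sqrt{m_i}/8\le R_0/2$, so Lemma 1 gives (6). ∎

To analyze the spacing, number the UAVs from front to back and put

$$y_i=s_i(t_k)-t_k+iL,\qquad D=\max_{i,j}|y_i-y_j|.$$

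Set $y_0=y_1$ on an open path. On a closed path, choose lifts with $s_1\ge\dots\ge s_n\ge s_1-nL$ and set $y_0=y_n$. In both cases $e_i:=\zeta_i-L=y_{i-1}-y_i$, and $D\le\sum_i|e_i|$.

**Theorem 2 (Convergence of the Coordination Error).** Suppose that all $\phi_i=0$ at some sampling time. At later sampling times the order is unchanged, the smallest $\zeta_i$ does not decrease, and the largest does not increase. After $n+\lceil D/\delta\rceil$ rounds, $E$ is identically zero.

*Proof.* By (5), one round gives

$$y_i^+=y_i+\chi(y_{i-1}-y_i),\qquad e_i^+=e_i-\chi(e_i)+\chi(e_{i-1}), \tag{7}$$

except that $e_1\equiv0$ on an open path. Since $\zeta_i-\chi(e_i)\ge\min\{\zeta_i+\delta,L\}$, we get $\zeta_i^+\ge\min\{\zeta_i,L-\delta\}$. So no gap becomes negative and no new tie appears.

The expression for $e_i^+$ is nondecreasing in $e_i$ and $e_{i-1}$, and it equals their common value when they agree. It therefore lies between them. This proves the claims about the extreme gaps.

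Some $y_j$ stays constant. On an open path this is $y_1$. On a closed path, (7) never takes a value below the current minimum, and a minimal $y_j$ does not move. Shift the indices cyclically so that $j=1$, and let $b_i=|y_i-y_1|$. We claim that

$$b_i^+\le\max\{b_{i-1},\,b_i-\delta\},\qquad i\ge2. \tag{8}$$

If $y_i$ reaches $y_{i-1}$, or moves toward it by $\delta$ without passing it, (8) is immediate. In the only other case, $\Gamma$ is closed and $y_1\le y_i\le y_{i-1}$, so $b_i^+=b_i\le b_{i-1}$.

By induction, after $k$ rounds $b_i\le\max\{0,D-(k-i)\delta\}$. Thus all $e_i$ vanish after $n+\lceil D/\delta\rceil$ rounds. From then on $m_i=0$ in (6), so $E\equiv0$. ∎

**Theorem 3 (Stability).** If $E_0=E(0)\le\delta$, then $\zeta_i(t)\ge L/4$ and $E(t)\le8C_1\sqrt{E_0}$ for all $t\ge0$. In addition, $E(t)=0$ for $t\ge(7n+1)\Delta$.

*Proof.* In the first round, (5) adds $\xi_i-\xi_{i-1}$ to the expression for $e_i^+$ in (7). Hence $|e_i(t_1)|\le6E_0$, and Theorem 2 preserves this bound at later samples. In every round $m_i\le\min\{6E_0,2\delta\}$. By (4) and (6),

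$$|e_i(t)|\le6\delta+2C_1\sqrt{2\delta}\le3L/4,$$

so the order never changes. Also,

$$E(t)\le6E_0+3C_1\sqrt{6E_0}\le8C_1\sqrt{E_0}.$$

Finally, $D\le6n\delta$ at $t_1$, and Theorem 2 gives the settling time. ∎

## IV. Control Laws Outside the Coordination Set

We keep Assumption 1. In Sections IV-A and IV-B, $\Gamma$ is flyable.

### A. Single-Agent Level Law in a Corridor

Call a state *aligned* if it equals $(\gamma(\sigma)+w,T(\sigma))$ for some $\sigma$ and some $|w|<R$. Let $\mathcal A_R$ be the set of states from which a flight reaches an aligned state while keeping $\rho<R$.

A single turn toward a fixed tangent shows that $\mathcal A_\infty$ contains every state. It also shows that $\mathcal A_R$ contains every state with $\rho+\psi<R$.

**Theorem 4 (Largest Region of Attraction).** From every state in $\mathcal A_R$, some flight reaches $\phi=0$ in finite time while keeping $\rho<R$. Conversely, every flight with $\rho<R$ and $\phi\to0$ starts in $\mathcal A_R$.

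*Proof.* First fly to an aligned state, with offset $w$. Choose an integer $N$ such that

$$4|w|/N\le\tau_0,\qquad |w|+2C_0\sqrt{|w|/N}<R.$$

Apply Lemma 2 $N$ times, each time to the current translate of the path, with $z=-w/N$ and $\tau=4|w|/N$. Each translate has offset at most $|w|$, so $\rho<R$ throughout. The last maneuver ends with $\phi=0$.

Conversely, a flight with $\phi\to0$ eventually has $\rho+\psi<R$. It thus reaches $\mathcal A_R$ inside the corridor, so it starts in $\mathcal A_R$. ∎

The *single-agent law* flies the maneuver of this proof and then follows $\Gamma$ at unit speed. The *hybrid law* uses it until the first sampling time with $\phi_i\in\mathcal S_1$, and uses Algorithm 1 from then on.

### B. Collision-Free Law

Fix a safety distance $r_s>0$. A *fleet flight* is an $n$-tuple of flights on a common interval. It is *safe* if

$$\inf_t\ \min_{i\ne j}|x_i(t)-x_j(t)|>r_s .$$

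A fleet state is *viable* if some safe fleet flight on $[0,\infty)$ starts from it.

Viability makes no reference to $\Gamma$. Since the UAVs cannot stop, a viable fleet might conceivably be locked into a tight pattern of saturated turns. The next lemma rules this out.

**Lemma 4 (Spreading).** For all $D_0,\epsilon,Q>0$ there is $t^*$ with the following property. Suppose a fleet flight on $[0,\infty)$ starts with diameter at most $D_0$ and has separation at least $r_s+\epsilon$ on $[0,t^*]$. Then some safe fleet flight from the same initial state ends with all distances greater than $Q$.

*Proof.* Let $(x_i,h_i)$ be the given flights. Fix $\tau\in(0,\tau_0]$ with $4C_0\sqrt\tau\le\epsilon$. Starting from $\lambda_0=1$ and $\sigma_0=0$, define

$$\sigma_{k+1}=\sigma_k+\frac{\ell}{\lambda_k},\qquad \lambda_{k+1}=\lambda_k+\frac{\tau}{4\,(D_0+2\bar v\ell(k+1))}.$$

Then $\sigma_k\le k\ell$, and $\lambda_k\to\infty$ because the harmonic series diverges. Choose $N$ with $\lambda_Nr_s>Q$, and put $t^*=N\ell+1$.

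We show by induction on $k\le N$ that the fleet can safely reach the states

$$\big(c_k+\lambda_kx_i(\sigma_k),\ h_i(\sigma_k)\big),\qquad i=1,\dots,n, \tag{9}$$

for some common vector $c_k$. This holds for $k=0$ with $c_0=0$.

Assume it for some $k<N$. The dilated flights $c_k+\lambda_kx_i(\sigma_k+t/\lambda_k)$ start at (9) and have separation at least $r_s+\epsilon$ for $0\le t\le\ell+\tau$. Apply Lemma 2 to each of them, with the same $\tau$ and with

$$z_i=(\lambda_{k+1}-\lambda_k)\big(x_i(\sigma_{k+1})-x_1(\sigma_{k+1})\big).$$

The diameter of the given fleet grows at rate at most $2\bar v$, so $|z_i|\le\tau/4$. The new flights end simultaneously and keep separation at least $r_s+\epsilon/2$. They end at (9) for $k+1$, with $c_{k+1}=c_k-(\lambda_{k+1}-\lambda_k)x_1(\sigma_{k+1})$.

At $k=N$, all distances exceed $\lambda_Nr_s>Q$. ∎

**Theorem 5 (Exact Collision-Free Domain).** A safe fleet flight with $E(t)\to0$ exists from a given initial state if and only if that state is viable and

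$$\liminf_{s\to\infty}\ \min_{1\le j<n}|\gamma(s+jL)-\gamma(s)|>r_s. \tag{10}$$

In that case, some safe fleet flight has $E\equiv0$ after a finite time.

*Proof.* Viability is necessary by definition. If $E\to0$, the order is eventually fixed. By (3), the projection $s$ of the last UAV then takes every large value. The distance from this UAV to the $j$th one ahead is $|\gamma(s+jL)-\gamma(s)|+o(1)$. So safety implies (10).

For sufficiency, fix a unit vector $h_0$. Call a fleet state *parallel* if all headings equal $h_0$ and all distances exceed $r_s$.

*Step 1: a viable state can be joined safely to a parallel state.* Apply Lemma 4 with $Q=r_s+2\pi$. During the next $\pi$ time units, each UAV turns to $h_0$ and then flies straight, at unit speed. Each moves by at most $\pi$, so this is safe.

*Step 2: some parallel state can be joined safely to the platoon.* By (10), there is $\epsilon>0$ such that the points $\gamma(s-iL)$, $1\le i\le n$, have separation at least $r_s+\epsilon$ for all large $s$. Take $t^*$ from Lemma 4 with $D_0=nL$ and the same $Q$.

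For large $\sigma$, the platoon flight $\gamma(\sigma-iL+t)$ has this separation on $[-t^*,\infty)$. Apply Lemma 4 to its reversal, and then turn all UAVs to $-h_0$ as in Step 1. Reversing the result gives a safe fleet flight from a parallel state to the platoon, which stays safe afterwards.

*Step 3: any parallel state can be joined safely to any other.* Since $d\ge2$, any two tuples of distinct points are joined by a continuous path of such tuples. Dilate this path by a large factor, and connect its ends to the original tuples by dilations. This gives a path of positions with separation at least $r_s+\epsilon'$, for some $\epsilon'>0$.

Choose $\tau\in(0,\tau_0]$ with $4C_0\sqrt\tau\le\epsilon'$. Divide the path into finitely many increments $(z_1,\dots,z_n)$ with $|z_i|\le\tau/4$. Realize each increment by applying Lemma 2 to straight unit-speed flights in direction $h_0$. The fleet safely reaches a translate of the target state.

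The current and target states of UAV 1 now have the same heading, so they lie in a common plane and are joined by a flight [10]. All UAVs fly translates of that flight, which preserves their distances.

Concatenating Steps 1, 3 and 2 completes the proof. ∎

### C. The Overall Result

**Theorem 6.** Consider $n\ge2$ UAVs obeying (2) in dimension two or three, under Assumption 1. Problem 1 has a solution if and only if

$$\kappa_0\le\omega_{\max}/v_{\min}. \tag{11}$$

On a closed path, requirement a) alone forces (11). If (11) holds, then:

i) *Convergence.* For any $R\in(0,\infty]$, if every UAV starts in $\mathcal A_R$, the hybrid law keeps all $\rho_i<R$ and achieves $\phi_i\equiv0$ and $\zeta_i\equiv L$ after a finite time. From any other initial state, no law achieves convergence inside the corridor. For $R=\infty$, every initial state is covered.

ii) *Stability.* Under the same law, $E(0)\le\delta$ implies $E(t)\le8C_1\sqrt{E(0)}$, no overtaking, and $E(t)=0$ for $t\ge(7n+1)\Delta$. The constants depend only on $\bar v$, $R_0$, $L$ and $R$.

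iii) *Collision avoidance.* With centralized planning and no corridor, the platoon can be formed and maintained safely if and only if the initial state is viable and (10) holds.

*Proof.* Suppose b) holds. Start the fleet with $E(0)=0$, anywhere on the path. Then $E\equiv0$, so $h_i=T(s_i)$ and $\dot s_i\ge1$. Since $|\dot h_i|\le1$, the tangent is $1$-Lipschitz ahead of the starting point. That point is arbitrary, so (11) follows.

Suppose instead that $\Gamma$ is closed and a) holds. By (3), on late laps a UAV crosses a fixed arc $[\sigma,\sigma']$ in time at most $\sigma'-\sigma+o(1)$. Its headings at the two ends tend to $T(\sigma)$ and $T(\sigma')$. Hence $|T(\sigma')-T(\sigma)|\le\sigma'-\sigma$, which is again (11).

Now assume (11). By Theorem 4, each UAV starting in $\mathcal A_R$ is in $\mathcal S_1$ at some sampling time, without having left the corridor. By Theorem 1 and (4), it then stays in the corridor and has $\phi_i=0$ at all later samples, whatever values of $\zeta_i$ it reads. Once this holds for all UAVs, Theorem 2 gives convergence in finite time.

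The converse in i) is the second part of Theorem 4. Parts ii) and iii) are Theorems 3 and 5. Parts i) and ii) with $R=\infty$ solve Problem 1. ∎

**Remark 2.** For laws that sense only the pre-neighbor, $v_{\min}<v_{\max}$ cannot be dropped on open paths. On a straight line, stability forces a front UAV with $\phi=0$ to keep flying straight. At constant speed, a UAV that starts too far behind can then never catch up.

## V. Examples

We treat two cases analytically. No numerical experiments are reported.

### A. A Path Made of Half Circles

Let $\Gamma$ be the planar path with signed curvature $\kappa(s)=\operatorname{sign}(\sin s)$. It is flyable and has a tubular neighborhood. In this example, $\rho$ and $\psi$ are signed as in [1].

**Proposition 1.** There is an absolute constant $C$ with the following property. If a flight starts at $s=0$ with $(\rho,\psi)=(\rho_0,0)$, and $|\rho|+|\psi|\le m\le\min\{1,R_0\}/4$ on $[0,t]$, then

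$$|\rho(t)|+|\psi(t)|\ge\rho_0-C\bar v\,t\,m^2 .$$

*Proof.* Let $\omega$ be the signed turn rate, and put $q=(1-\kappa\rho)/\cos\psi>0$. Use $s$ as the independent variable. Since $\kappa^2=1$, the error equations give

$$\rho'=q\sin\psi=\psi+O(m^2),\qquad \psi'=\frac\omega vq-\kappa=\Big(\frac\omega v-\kappa\Big)q-\rho+O(m^2).$$

For $H=\rho\cos s-\psi\sin s$ we obtain

$$H'=(\kappa-\omega/v)\,q\sin s+O(m^2).$$

The first term is nonnegative because $|\omega/v|\le1$. Now integrate, using $H(0)=\rho_0$ and $s(t)\le2\bar vt$. ∎

Halving the error within a fixed time therefore requires an excursion of order at least $\sqrt{\rho_0}$. So no law is exponentially stabilizing on this path. Likewise, no law with bounded settling time can improve the exponent in Theorem 6 ii).

### B. A Small Unknown Wind

Algorithm 1 replans from measured states, so it tolerates small disturbances even on saturated turns.

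**Proposition 2.** Under the assumptions of Section III, add to each $\dot x_i$ an unknown term of norm at most $\nu$. If $E(0)=0$ and $168(n+1)\Delta\nu\le\delta$, then $\sup_tE(t)=O(\sqrt{n\nu})$.

*Proof.* Each round ends with the planned heading, within $\Delta\nu$ of the planned position. By Lemma 1, $|\phi_i|\le8\Delta\nu\le\delta$ at every sample. By (5), the recursion for $y$ in (7) holds up to an error of at most $\eta=42\Delta\nu$.

That recursion is monotone and commutes with adding constants, so it is nonexpansive in the maximum norm. Without errors, it never increases $D$ and takes $D\le\delta$ to $D=0$ in $n+1$ rounds. By induction over blocks of $n+1$ rounds, $D\le2(n+1)\eta$ at the end of each block and $D\le4(n+1)\eta\le\delta$ within it. Applying (6) to the planned flights and Lemma 1 to the drift bounds $E$ between samples. ∎

## VI. Conclusion

Under Assumption 1, a platoon of fixed-wing UAVs can be stabilized exactly when a single UAV can fly the path. A distributed sampled-data law then converges in finite time, from the largest possible set of states in any corridor. With centralized planning and free airspace, a safely spaced platoon can be formed safely from every viable state.

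The maneuvers are obtained by solving $d$ equations in $d$ unknowns, but our estimates make them far too long for direct use. It remains open to obtain practical constants, to remove the preview and the common clock, and to make the collision-free construction distributed.

## Appendix A: Proof of Lemma 2

We first set up a construction that Appendix B also uses. Write $s$ for the time along the reference flight, $T$ for its heading and $V$ for its speed. Thus $|T'|\le1$ and $1\le V\le\bar v$.

**Detours.** A *detour* on an interval $J$ is a triple $(h,\mu,v)$. Here $h$ is a Lipschitz unit field equal to $T$ at both ends of $J$, and $\mu,v$ are bounded measurable functions with

$$\mu\ge\max\{|h'|,1/2\},\qquad 1\le v\le\bar v .$$

Setting $dt=\mu\,ds$ and $dx=\mu vh\,ds$ produces a flight. Relative to the reference, its *delay* and its endpoint *shift* are

$$\int_J(\mu-1)\,ds\qquad\text{and}\qquad\int_J(\mu vh-VT)\,ds .$$

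Both add under concatenation. The *size* of the detour is $\sup(|h-T|+|\mu-1|+|v-V|)$. If the size is at most $1$, integration shows that the flight and the reference, compared at equal times, differ by at most a constant times the size. The constant depends only on $|J|$ and $\bar v$.

**A profile with no first-order effect.** Let $|J|\ge18$. Choose orthonormal vectors $X_1,\dots,X_{d-1}$ normal to $T$ at the start of $J$, and transport them by

$$X_j'=-\kappa_jT,\qquad \kappa_j=\langle X_j,T'\rangle .$$

They remain orthonormal and normal to $T$, and $\sum_j\kappa_j^2\le1$.

Divide $J$ into nine equal parts and place a tent function of height one on each. For a linear combination $a$ of these tents, the conditions

$$\int\kappa_ja'=0,\qquad\int V(\kappa_ja'T+aX_j)=0,\qquad 1\le j<d, \tag{12}$$

are at most eight homogeneous linear equations in nine unknowns. Choose a nonzero solution with $\max|a|=1$. Then $a$ vanishes at both ends of $J$, and

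$$|a'|\le\frac{18}{|J|},\qquad A:=\int a^2\ge\frac{|J|}{27}.$$

**The weave.** Let $(X,\kappa)$ be one of the pairs $(X_j,\kappa_j)$. For $p\in\mathbb R^d$ with $|p|\le1$ and small $\varepsilon\ge0$, put

$$g=\langle p,T\rangle,\qquad W=T+\varepsilon aX+\varepsilon^2a^2p,\qquad h=W/|W| .$$

Direct expansion gives, with absolute constants in the remainders,

$$
\begin{aligned}
|W|&=1+\varepsilon^2a^2(\tfrac12+g)+O(\varepsilon^3),\\
h&=T+\varepsilon aX+\varepsilon^2a^2\big(p-(\tfrac12+g)T\big)+O(\varepsilon^3),\\
|W'|^2&=|T'|^2+2\varepsilon\kappa a'+\varepsilon^2\big(a'^2+a^2\kappa^2+4aa'\langle p,T'\rangle\big)+O(\varepsilon^3).
\end{aligned}
$$

Since $|h'|\le|W'|/|W|\le(1+|W'|^2)/(2|W|)$, it follows that

$$|h'|\le1+\varepsilon\kappa a'+\varepsilon^2\Big(\frac{45}{|J|}-a^2g-\frac{a^2}{2}(1-\kappa^2)\Big)+O(\varepsilon^3).$$

Now take measurable functions $f,q$ with

$$|f|\le1,\qquad f\ge-g-\tfrac12(1-\kappa^2),\qquad 0\le q\le1, \tag{13}$$

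and define

$$\mu=1+\varepsilon\kappa a'+\varepsilon^2\Big(\frac{54}{|J|}+a^2f\Big),\qquad v=V(1+\varepsilon^2a^2q).$$

For $\varepsilon$ below a threshold depending only on $|J|$, we have $\mu\ge\max\{|h'|,1/2\}$. Provided $v\le\bar v$, this is a detour of size $O(\varepsilon)$. By (12), the terms of order $\varepsilon$ integrate to zero, which leaves

$$
\begin{aligned}
\text{delay}&=\varepsilon^2\Big(54+\int a^2f\Big),\\
\text{shift}&=\varepsilon^2\Big(\int Va^2\big[p+(f+q-\tfrac12-g)T\big]+\varrho\Big).
\end{aligned}\tag{14}
$$

Here $\varrho=\int V\big(54\,T/|J|+\kappa aa'X\big)+O(\varepsilon)$. After lowering the threshold, $|\varrho|\le73\sup V$.

**Choice of parameters.** The case $\tau=0$ is trivial, so let $\tau>0$. Take $J=[0,\ell]$ with $\ell=40000\,\bar v$. For $|p|\le1/4$, choose

$$f=\tfrac12+g,\qquad q=0,\qquad \varepsilon^2=\frac{\tau}{54+\int a^2f}.$$

Then (13) holds and $v=V$. For small $\tau_0$ we obtain a detour of size $O(\sqrt\tau)$ with delay exactly $\tau$. Its shift

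$$z_p=\varepsilon^2\Big(p\int Va^2+\varrho\Big)$$

depends continuously on $p$. Since $f\le3/4$, we have $|z|\le\tau/4\le\varepsilon^2(14+3A/16)$. On the sphere $|p|=1/4$, therefore,

$$\langle p,z_p-z\rangle\ge\varepsilon^2|p|\Big(\frac A4-73\bar v-14-\frac{3A}{16}\Big)\ge\varepsilon^2|p|\Big(\frac A{16}-87\bar v\Big)>0 .$$

We now use a standard consequence of Brouwer's theorem [20, Section 9.1]: a continuous vector field $F$ on a closed ball centered at the origin has a zero if $\langle p,F(p)\rangle\ge0$ on the boundary. Hence $z_p=z$ for some $p$, and this detour is the required flight. ∎

## Appendix B: Proof of Lemma 3

The reference is now the path flown at speed $V=1$. We first gain time at the cost of a shift, and then cancel the shift.

**Step 1: timing detours.** We claim that there are $\ell_1,B,\tau_1>0$, depending only on $R_0$, with the following property. On any interval $J$ of length $\ell_1$, and for $|\tau|\le\tau_1$, there is a detour with $v=1$, delay $\tau$ and size $O(\sqrt{|\tau|})$. Its shift $Z(\tau)$ is continuous in $\tau$, and $|Z(\tau)|\le B|\tau|$.

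For $\tau\ge0$, take $h=T$ and $\mu=1+\tau/\ell_1$. For $\tau<0$ we distinguish the two dimensions.

*Case $d=3$.* Take $\ell_1=6000$. Since $\kappa_1^2+\kappa_2^2\le1$, one of the two normals has $\int a^2\kappa^2\le A/2$. Use its weave with $p=0$, $q=0$ and $f=-\frac12(1-\kappa^2)$. By (14), the delay is $-c\varepsilon^2$, where $c\ge A/4-54>1$ does not depend on $\varepsilon$. The shift is $O(\varepsilon^2)$. Choose $\varepsilon^2=|\tau|/c$.

*Case $d=2$.* Take $J=[\sigma,\sigma+2\pi]$. Let $\Theta$ be the tangent angle, let $\bar\kappa$ be the mean of $\Theta'$ on $J$, and put $\eta=2\pi(1-|\bar\kappa|)$. Since $|\Theta'|\le1$, the function $\Theta$ is within $\eta$ of an affine function of slope $\pm1$ on $J$. Hence

$$|\gamma(\sigma+2\pi)-\gamma(\sigma)|\le2\pi\eta .$$

If $\eta<\min\{1,R_0\}/(4\pi)$, Lemma 1 applied to $x=\gamma(\sigma+2\pi)$ would give $2\pi<1$, because $\Gamma$ is open. So $\eta\ge\min\{1,R_0\}/(4\pi)$.

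Put $\beta=|\tau|/\eta$, which is at most $1/2$ for small $\tau_1$. Let $h$ have angle $\theta$, where

$$\theta(\sigma)=\Theta(\sigma),\qquad\theta'=(1-\beta)\Theta'+\beta\bar\kappa,$$

and let $\mu=1-\beta+\beta|\bar\kappa|$. Then $|\theta'|\le\mu$, and $\theta=\Theta$ at both ends of $J$. The delay is $-\beta\eta=\tau$. The size and the shift are $O(\beta)$, which proves the claim.

**Step 2: cancelling the shift.** The case $u=0$ is trivial, so let $u>0$. Put $M=2+B^2/2$, and take an interval $J$ starting at $\sigma$, of fixed length greater than $108M(73+55B)$. For $|p|\le1/(2M)$, use the weave on $J$ with

$$\varepsilon^2=u,\qquad f=-g,\qquad q=\tfrac12+Mg .$$

Then (13) holds, and $v\le\bar v$ whenever $u\le\bar v-1$. By (14), the delay and shift are

$$\tau_p=u\Big(54-\int a^2g\Big),\qquad z_p=u\Big(\int a^2\big[p+(M-2)gT\big]+\varrho\Big),$$

with $|\varrho|\le73$.

Follow this weave by the timing detour with delay $-u-\tau_p$, which is available for small $u$. The total delay is $-u$. The total shift $F(p)=z_p+Z(-u-\tau_p)$ is continuous in $p$, and

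$$
\begin{aligned}
\frac{\langle p,F(p)\rangle}{u}&\ge\int a^2\Big(|p|^2+\frac{B^2}{2}g^2-B|p||g|\Big)-(73+55B)|p|\\
&\ge|p|\Big(\frac{A|p|}{2}-73-55B\Big).
\end{aligned}
$$

By the choice of $|J|$, this is positive when $|p|=1/(2M)$. So $F$ has a zero, as in Appendix A. The corresponding detour has delay $-u$, zero shift and size $O(\sqrt u)$. The lemma follows with $\ell=|J|+\ell_1$. ∎
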